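# Theoretic Analysis of the Collapse Depth in Domain Adaptive Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear feature learners are used in domain adaptation to bring the second moments of a source domain and a target domain together. The algorithms FLAMM and SFL of Jiang et al. do so by repeatedly regressing the features on themselves, with a ridge penalty that follows the current feature lengths. In this paper, we ask what remains of the features when many layers are stacked, and how many layers it takes to get there. For almost every input, we prove that FLAMM turns all $d$ features into multiples of a single one, and that the domain distance eventually decays only as fast as the second moments themselves. For SFL with ridge parameter $\gamma\le d$, we determine the collapse depth up to logarithmic factors. Every input, after one small random perturbation, collapses within $\tilde O(d/\gamma)$ layers, and some inputs need $\Omega(d/\gamma)$ layers. The proof shows that an SFL layer expands both the Thompson metric and the invariant volume on positive definite matrices.

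## 1 Introduction

In domain adaptation, a classifier is trained on a *source* domain and applied to a *target* domain with a different distribution. A common remedy for the mismatch is to learn new features from unlabeled samples of both domains. When this step has a closed form, it is cheap to repeat, and the depth becomes a free parameter.

Several algorithms are built in this way. Glorot et al. [2011] used stacked denoising auto-encoders. Xu et al. [2011] and Chen et al. [2012] marginalized the corruption, which led to the closed-form method mSDA. Jiang et al. [2017] proposed the deep linear model FLAMM, whose layers penalize the feature lengths and the difference between the second moments of the two domains. Without the second penalty, the method is called SFL. They proved that an SFL layer with a large enough ridge parameter does not increase the domain distance. In their experiments the distance kept falling with depth, while the accuracy on one task deteriorated after four layers. The behavior of a long stack was not analyzed.

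Related iterations have been studied theoretically. Sonoda and Murata [2019] analyzed compositions of denoising auto-encoders with isotropic noise, and Mobahi et al. [2020] analyzed repeated ridge regression with a fixed kernel. For linear models, both iterations act in a fixed eigenbasis. This fails for SFL, because its penalty is recomputed from the features in each layer. Dong et al. [2021] proved rank collapse for pure attention networks. The iterated Pearson correlation map also involves a diagonal normalization, and its generic convergence to rank one was recently proved for $4\times4$ matrices [Cheng et al., 2026]. After normalization, SFL is a generalized power method [Journée et al., 2010] with many saddle points. General arguments show that such methods almost never converge to a strict saddle [Lee et al., 2019; Kileel and Pereira, 2019], but give no bound on the time. Gradient descent can in fact need exponential time from a random start [Du et al., 2017], and the polynomial bound of Jin et al. [2017] injects noise during the run.

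In this paper, we prove a nearly sharp bound on the collapse depth of SFL (Theorem 1). The algorithm is unchanged and the input is perturbed only once, as in smoothed analysis [Spielman and Teng, 2004]. No spectral gap or incoherence is assumed. We then identify the generic infinite-depth limit of FLAMM for every value of the moment penalty (Theorem 2). To our knowledge, neither the limit nor any bound on the collapse depth was known for a positive ridge parameter.

## 2 Theoretic Analysis of Deep SFL and FLAMM

### 2.1 Notations and Background

The data matrix $X\in\mathbb R^{d\times n}$ contains $n_s$ source samples followed by $n_t$ target samples. We assume that $n\ge d\ge2$ and that no row is zero. Let $M=XX^\top$, let $\Lambda$ be the diagonal part of $M$, and let
$$\Delta M=XEX^\top,\qquad E=\operatorname{diag}(I_{n_s}/n_s,\,-I_{n_t}/n_t).$$
The domain distance is $\|\Delta M\|_F$. A FLAMM layer minimizes
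$$\|X^\top-X^\top P\|_F^2+\gamma\operatorname{tr}(P^\top\Lambda P)+\gamma_2\operatorname{tr}(P^\top\Delta M^2P),$$
where $\gamma>0$ and $\gamma_2\ge0$. Its output is
$$X'=P^\top X=M(M+\gamma\Lambda+\gamma_2\Delta M^2)^{-1}X.\tag{1}$$
A prime denotes one layer, and a subscript $k$ denotes $k$ layers. SFL is the case $\gamma_2=0$. An mSDA layer with corruption probability $p$, without bias or nonlinearity, is a scalar multiple of an SFL layer with $\gamma=p/(1-p)$.

Let $V=\Lambda^{-1/2}X$, with unit rows $v_i^\top$, and put $C=VV^\top$ and $S=V^\top V$. We write $\lambda_1[M]\ge\dots\ge\lambda_d[M]$ for the eigenvalues of the **normalized** matrix $C$. They sum to $d$, and we set $\lambda_{d+1}=0$. Splitting off the top eigenvector gives $|C_{ij}|\ge1-2\lambda_2$. Thus a small $\lambda_2$ means that all features are nearly parallel. We define the **collapse depth** as
$$\tau=\min\{k:\lambda_2[M_k]<1/2\}.$$
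Lemma 1 below shows that, beyond this depth, $\lambda_2$ tends to zero doubly exponentially.

Put $g(x)=x/(x+\gamma)$, $f(x)=xg(x)^2$ and $g_a=g(\lambda_a)$. An SFL layer is
$$X'=Xg(S),\qquad M'=F(M):=\Lambda^{1/2}f(C)\Lambda^{1/2},\qquad V'=\Phi(V),$$
where $\Phi(V)$ is $Vg(S)$ with its rows normalized. The map $F$ is defined on all positive semidefinite matrices with positive diagonal. It satisfies $F(DMD)=DF(M)D$ for positive diagonal $D$.

Let $\mathcal P_r$ be the cone of positive definite $r\times r$ matrices. The Thompson metric $\operatorname{dist}(A,B)$ is the least $\eta$ with $e^{-\eta}A\preceq B\preceq e^\eta A$, and it is complete. This metric and the measure $d\mu_r=\det(B)^{-(r+1)/2}dB$ are invariant under all congruences $B\mapsto ZBZ^\top$. We use four standard facts.

* **(A)** For $A\succeq0$ and positive diagonal $D$, the $a$th eigenvalue of $DAD$ lies between $\min D_{ii}^2$ and $\max D_{ii}^2$ times that of $A$ (Ostrowski). Hence $e^{-\eta}M\preceq N\preceq e^\eta M$ implies that $\lambda_a[M]$ and $\lambda_a[N]$ agree within a factor $e^{2\eta}$.
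* **(B)** The mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/3}A^{1/2}$ is monotone in both arguments [Kubo and Ando, 1980].
* **(C)** If $C,Z\succeq0$ and $C$ has unit diagonal, the entrywise product satisfies $C\circ Z\succeq0$ and $\det(C\circ Z)\ge\det Z$ (Schur and Oppenheim). See Horn and Johnson [2012] for (A) and (C).
* **(D)** The image of $\mu_r$ under the ordered eigenvalues $\nu_1>\dots>\nu_r$ is [Muirhead, 1982, Theorem 3.2.17]
$$\frac{\pi^{r^2/2}}{\Gamma_r(r/2)}\prod_{a<b}\frac{\nu_a-\nu_b}{\sqrt{\nu_a\nu_b}}\prod_a d\log\nu_a\ \le\ e^{cr^2}\prod_{a<b}\sqrt{\frac{\nu_a}{\nu_b}}\prod_a d\log\nu_a .$$

The letter $c$ denotes positive absolute constants that may change from line to line.

### 2.2 Analysis of One SFL Layer

We first show that small eigenvalues die out. The next two lemmas give the expansion properties on which the analysis rests.

**Lemma 1.** *An SFL layer satisfies $(1+\gamma)^{-2}\le\Lambda'_{ii}/\Lambda_{ii}\le g_1^2\le1$ and*
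$$f(\lambda_a)/g_1^2\le\lambda_a'\le(1+\gamma)^2f(\lambda_a).\tag{2}$$
*Once $\lambda_a<1/2$, it never increases. After $\lceil5(1+1/\gamma)\rceil+j$ further layers, it is at most $2^{-2^j}$.*

**Proof:** We have $\Lambda'_{ii}/\Lambda_{ii}=f(C)_{ii}=\|g(S)v_i\|^2\le g_1^2$. Since $f''(x)=6\gamma^2x/(x+\gamma)^4\ge0$, Jensen's inequality gives $f(C)_{ii}\ge f(1)=(1+\gamma)^{-2}$. Now (2) follows from (A).

Put $\theta=\gamma/(1+\gamma)$. For $0<\lambda\le1/2$, (2) gives
$$\lambda'\le\lambda(1-\theta+\theta/\lambda)^{-2}\le\frac{2\lambda^2}{2\lambda+\theta}.$$
While $\lambda\ge\theta/8$, each layer therefore subtracts at least $\theta/10$. Afterwards $y=2\lambda/\theta$ satisfies $\lambda\le y<1/4$ and $y'\le y^2$. $\square$

**Lemma 2.** *Let $Y\in\mathbb R^{d\times r}$ have rank $r$ and no zero row. There is a smooth map $F_Y:\mathcal P_r\to\mathcal P_r$ with $F(YBY^\top)=YF_Y(B)Y^\top$, and*
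$$\operatorname{dist}(F_Y(B_1),F_Y(B_2))\ge\operatorname{dist}(B_1,B_2).$$

**Proof:** Let $\Lambda$ be the diagonal part of $YBY^\top$, and put $W=B+\gamma(Y^\top\Lambda^{-1}Y)^{-1}$. Then $Y^\top(YBY^\top+\gamma\Lambda)^{-1}Y=W^{-1}$. Hence
$$F_Y(B)=BW^{-1}BW^{-1}B,\qquad\text{that is,}\qquad B=W\#F_Y(B).$$
The map $B\mapsto W$ preserves order and is homogeneous of degree one, so it does not increase $\operatorname{dist}$. By (B) and the homogeneity of the mean,
$$\operatorname{dist}(B_1,B_2)\le\tfrac23\operatorname{dist}(B_1,B_2)+\tfrac13\operatorname{dist}(F_Y(B_1),F_Y(B_2)).\qquad\square$$

The contraction property of $\#$ used here is familiar from matrix power means [Lim and Pálfia, 2012].

**Lemma 3.** *Let $J_Y(B)$ be the Jacobian of $F_Y$ with respect to $\mu_r$. Write $\lambda_a=\lambda_a[YBY^\top]$ and $L_{ab}=1+\gamma g_a/\lambda_b+\gamma g_b/\lambda_a$. Then*
$$J_Y(B)\ge\prod_{a<b\le r}L_{ab},\qquad L_{ab}\ge\max\Big\{\frac{g_a}{g_b},\ 1+\frac{\gamma}{\lambda_b+\gamma}\Big\}\quad(a<b).\tag{3}$$
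*Moreover, $F$ is a diffeomorphism of $\mathcal P_d$, and its Jacobian $J$ satisfies*
$$|\log J(M)-\log J(\tilde M)|\le28d^2\operatorname{dist}(M,\tilde M).\tag{4}$$

**Proof:** The bounds on $L_{ab}$ follow from $g_a/g_b=g_a+\gamma g_a/\lambda_b$ and $g_b\le g_a\le1$.

To compute the Jacobian, we may assume by invariance that $B=I$, that $Y=V$ has unit rows, and that $S=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Write $F_Y(B)=BHBHB$ with $H=V^\top(VBV^\top+\gamma\Lambda)^{-1}V$. At $B=I$ we have $H=g(S)$. In the direction $\dot B=A$,
$$\dot H=-HAH-\gamma(S+\gamma I)^{-1}\mathcal B(A)(S+\gamma I)^{-1},\qquad\mathcal B(A)=\sum_i(v_i^\top Av_i)v_iv_i^\top .$$
Substituting into $\dot F_Y=AH^2+HAH+H^2A+\dot HH+H\dot H$ gives
$$(H^{-1}\dot F_YH^{-1})_{ab}=L_{ab}\big(A_{ab}-\kappa_{ab}\mathcal B(A)_{ab}\big),\qquad\kappa_{ab}=\frac{\gamma(g_a+g_b)}{\lambda_a\lambda_bL_{ab}}.$$
Let $z_{ab}=(v_{ia}v_{ib})_{i\le d}\in\mathbb R^d$. Sylvester's determinant identity yields
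$$J_Y=\det(I_d-K)\prod_{a\le b}L_{ab},\qquad K=\sum_{a,b}\kappa_{ab}z_{ab}z_{ab}^\top.\tag{5}$$

With $x=g_a$ and $y=g_b$, we have $\kappa_{ab}=(1-x)(1-y)/(\gamma\,\omega(x,y))$, where
$$\omega(x,y)=x+y-xy-\frac{xy}{x+y}\ \ge\ \frac{x(\frac32-y)+y(\frac32-x)}2\ \ge\ \sqrt{\omega(x,x)\omega(y,y)}.$$
Thus $\kappa_{ab}\le\sqrt{\kappa_{aa}\kappa_{bb}}\le(\kappa_{aa}+\kappa_{bb})/2$. It follows that $K\preceq C\circ Q$, where $Q=V\operatorname{diag}(\kappa_{aa})V^\top$. The nonzero eigenvalues of $Q$ are
$$\lambda_a\kappa_{aa}=\frac{2\gamma}{\lambda_a+3\gamma}=1-\frac1{L_{aa}}\le\frac23 .$$
By (C),
$$I-K\succeq C\circ(I-Q)\succeq\tfrac13I,\qquad\det(I-K)\ge\det(I-Q)=\prod_aL_{aa}^{-1}.$$
This proves (3). In particular, $F$ is a local diffeomorphism of $\mathcal P_d$. By Lemma 2 it is injective, and by Lemma 2 and completeness its image is closed. Hence it is onto.

For (4), let $\eta=\operatorname{dist}(M,\tilde M)$. Join the two matrices by the path $Ze^{tA}Z^\top$, where $\|A\|=\eta$. If $v_i^\top$ are the normalized rows of $Ze^{tA/2}$, then
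$$\dot C_{ij}=v_i^\top Av_j-\tfrac12C_{ij}(v_i^\top Av_i+v_j^\top Av_j).$$
Hence $\|C-\tilde C\|_F\le2d\eta$.

Regard $L_{ab}$ and $\phi_{ab}=\gamma(g_a+g_b)/L_{ab}$ as symmetric functions of $(\lambda_a,\lambda_b)$. Their formulas give
$$\Big|\frac{\partial\log L_{ab}}{\partial\log\lambda_b}\Big|\le1,\qquad\Big|\frac{\partial\log\phi_{ab}}{\partial\log\lambda_b}\Big|\le2,\qquad\phi_{ab}\le\lambda_b .$$
So both partial derivatives of $\phi$ are bounded by $2$. Let $u_a$ be orthonormal eigenvectors of $C$. Then $K$ is the principal submatrix, on the indices $(i,i)$, of $\sum_{a,b}\phi_{ab}\,u_au_a^\top\otimes u_bu_b^\top$.

Put $w_{aa'}=(u_a^\top\tilde u_{a'})^2$. These weights satisfy $\sum w_{aa'}=d$ and $\sum w_{aa'}(\lambda_a-\tilde\lambda_{a'})^2=\|C-\tilde C\|_F^2$. Therefore
$$\|K-\tilde K\|_F^2\le\sum(\phi_{ab}-\tilde\phi_{a'b'})^2w_{aa'}w_{bb'}\le16d\,\|C-\tilde C\|_F^2 .$$
Since $I-K$ and $I-\tilde K$ are at least $I/3$, the term $\log\det(I-K)$ changes by at most $3\sqrt d\,\|K-\tilde K\|_F\le24d^2\eta$. By (A), each $\log L_{ab}$ changes by at most $4\eta$. Now (5) gives (4). $\square$

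### 2.3 Analysis of Deep SFL

In this subsection $\gamma\le d$. We will discard the eigenvalues that have already died, and show that volume expansion in the remaining directions forces more of them to die. Volume arguments for almost global convergence appear in Rantzer [2001].

Fix integers $2\le q\le d$ and $T\ge1$, and define
$$\beta=\log(2+2\gamma),\quad\theta_q=\frac{\gamma q}{d+\gamma q},\quad m=\Big\lfloor\frac{\theta_qq}{384\beta}\Big\rfloor,\quad s=q-m,\quad\epsilon=\frac{e^{-2\beta T}}{225d}.\tag{6}$$
Note that $s\ge\max(2,q/2)$ and $\beta\le c\log d$.

**Lemma 4.** *Let $s\le r\le q$, and let $Y\in\mathbb R^{d\times r}$ have no zero row and satisfy $\lambda_r[YY^\top]\ge\epsilon$. Then the set*
$$\mathcal A=\{B\in\mathcal P_r:\operatorname{dist}(B,I)\le1,\ \lambda_s[F^T(YBY^\top)]\ge1/4\}$$
*satisfies $\mu_r(\mathcal A)\le(dT)^{cq^2}e^{-\theta_qq^2T/128}$.*

**Proof:** We may assume that $Y$ has unit rows. For $M=YBY^\top$, define
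$$\Pi(M)=\prod_{a<b\le r,\ b>s}\sqrt{\lambda_a/\lambda_b}.$$
This product has at most $mq$ factors. By (2) and (3), one layer multiplies the factor $(a,b)$ by at most $e^\beta L_{ab}$. For the remaining pairs, (3) and $\lambda_b\le d/b$ give
$$\sum_{a<b\le s}\log L_{ab}\ge\sum_{b\le s}\frac{b-1}2\cdot\frac{\gamma b}{d+\gamma b}\ge\frac{\theta_q(s^3-s)}{6q}\ge\frac{\theta_qq^2}{64}.$$
Hence the Jacobian of $F_Y^T$ is at least $e^{T(\theta_qq^2/64-mq\beta)}\,\Pi(M_T)/\Pi(M_0)$. On $\mathcal A$ we have $\lambda_r[M_0]\ge e^{-2}\epsilon$, so $\Pi(M_0)\le d^{cq^2}e^{mq\beta T}$. Since $F_Y$ is injective, a change of variables gives
$$\mu_r(\mathcal A)\le d^{cq^2}e^{T(2mq\beta-\theta_qq^2/64)}\int_{F_Y^T(\mathcal A)}\frac{d\mu_r(B)}{\Pi(YBY^\top)}.\tag{7}$$

Every $M=YBY^\top$ occurring in this integral satisfies
$$-1-2\beta T\le\log M_{ii}\le1,\qquad\lambda_s\ge1/4,\qquad\log\lambda_r\ge-c\,3^TT\log d.\tag{8}$$
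The first bound is from Lemma 1. The last holds because, by (2), $\lambda_r\ge e^{-z}$ with $z\ge0$ implies $\lambda_r'\ge e^{-3z-2\beta}$.

Write $C=VV^\top$ with $V\in\mathbb R^{d\times r}$, and choose a set $\mathcal I$ of $r$ rows maximizing $|\det V_{\mathcal I}|$. By Cramer's rule, $V=ZV_{\mathcal I}$ with $|Z_{ij}|\le1$. Thus $I\preceq Z^\top Z\preceq d^2I$, and the $a$th eigenvalue of $C_{\mathcal{II}}$ lies in $[\lambda_a/d^2,\lambda_a]$.

Split the domain of integration according to $\mathcal I$ and the integer parts of $\log M_{ii}$ for $i\in\mathcal I$. There are at most $(dT)^{cq}$ pieces. On each piece, a fixed diagonal matrix $D$ brings the diagonal of $DM_{\mathcal{II}}D$ into $[1,e]$. The map $B\mapsto DY_{\mathcal I}BY_{\mathcal I}^\top D$ preserves $\mu_r$, and the eigenvalues of its value satisfy $\lambda_a/d^2\le\nu_a\le e\lambda_a$. As $\lambda_1/\lambda_s\le4d$, we obtain
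$$\prod_{a<b}\sqrt{\nu_a/\nu_b}\le d^{cq^2}\,\Pi(M).$$
By (8), $\log\nu_a$ ranges over an interval of length $c\log d$ for $a\le s$, and of length $c\,3^TT\log d$ for $a>s$. Fact (D) therefore bounds the integral in (7) by $(dT)^{cq^2}3^{mT}$. Finally, $2mq\beta+m\log3\le3mq\beta\le\theta_qq^2/128$. $\square$

**Lemma 5.** *Let $\mathcal E=\{M\in\mathcal P_d:\lambda_{q+1}[M]\le\epsilon/2,\ \lambda_s[F^T(M)]\ge1/2\}$. Every Thompson ball $\mathcal K$ of radius $\eta\le d^{-2}$ satisfies*
$$\frac{\mu_d(\mathcal E\cap\mathcal K)}{\mu_d(\mathcal K)}\le(T/\eta)^{cq^2}e^{-\theta_qq^2T/128}.$$

**Proof:** Suppose that $\mathcal K$ meets $\mathcal E$. We may assume that its center $N$ has unit diagonal. By (A) and Lemma 1, $\lambda_{q+1}[N]<\epsilon$ and $\lambda_s[N]\ge1/4$. So the number $r$ of eigenvalues of $N$ that are at least $\epsilon$ lies in $[s,q]$.

Write $N=VV^\top$, where $V=[Y\ \ Y_2]$ is square with orthogonal columns of lengths $\sqrt{\lambda_a}$, and $Y$ has $r$ columns. The squared row lengths of $Y$ lie in $[1-\epsilon,1]$. Hence $\lambda_r[YY^\top]\ge\epsilon$, and Lemma 4 applies to $Y$.

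Let $\mathcal K_j$ be the ball of radius $\eta$ around $I$ in $\mathcal P_j$. The points of $\mathcal K$ are $VBV^\top$ with $B\in\mathcal K_d$. Let $B_1$ be the leading $r\times r$ block of $B$. We claim that
$$VBV^\top\in\mathcal E\ \Longrightarrow\ B_1\in\mathcal A.\tag{9}$$
Take the Cholesky factorization $B=RR^\top$, whose leading block gives $B_1=R_1R_1^\top$. The matrices $VR$ and $[YR_1\ \ 0]$ differ by at most $e^{\eta/2}\sqrt{d\epsilon}$ in Frobenius norm. The rows of $VR$ have length at least $e^{-\eta/2}$, so after row normalization the difference is at most $3\sqrt{d\epsilon}$.

The matrix $Vg(V^\top V)$ is the off-diagonal block of $\psi\big(\begin{smallmatrix}0&V\\V^\top&0\end{smallmatrix}\big)$, where $\psi(x)=x^3/(x^2+\gamma)$ and $|\psi'|\le9/8$. Scalar Lipschitz constants carry over to symmetric matrices in Frobenius norm. Also, normalization is $(1+\gamma)$-Lipschitz on vectors of length at least $1/(1+\gamma)$. By Lemma 1, $\Phi$ is therefore $e^\beta$-Lipschitz on matrices with unit rows.

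After $T$ layers, the two normalized matrices differ by at most $3\sqrt{d\epsilon}\,e^{\beta T}=1/5$. So do their $s$th singular values. Since $\sqrt{1/2}-1/5>1/2$, (9) follows.

It remains to bound the Lebesgue density $h$ of $B_1$ when $B$ is uniform in the convex body $\mathcal K_d$. Let $D=d(d+1)/2$. For $y_0,y\in\mathcal K_r$, convexity of $\mathcal K_d$ gives
$$h\big((1-1/D)y_0+y/D\big)\ge(1-1/D)^Dh(y_0)\ge h(y_0)/4 .$$
Integrating over $y$, and noting that $\mathcal K_r$ contains a cube of side $\eta/r$, we get
$$h(y_0)\le4(Dr/\eta)^{r(r+1)/2}\le\eta^{-cq^2}.$$
On $\mathcal K_d$ and $\mathcal K_r$, the invariant measures agree with Lebesgue measure within a factor $e$. The lemma now follows from (9) and Lemma 4. $\square$

These lemmas lead to our main result.

**Theorem 1.** *Let $n\ge d\ge2$, $0<\gamma\le d$, $0<\sigma\le1$ and $0<\delta\le1/2$. Run SFL on $X_0=\bar X+\sigma G$, where the rows of $\bar X$ have length at most $1$ and $G$ has independent standard Gaussian entries.*

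*(i) For every $\bar X$, with probability at least $1-\delta$,*
$$\tau\le c\Big(\frac d\gamma\log d+\log^2(2+\gamma)\Big)\log\frac{nd}{\gamma\sigma\delta}.$$

*(ii) There is an $\bar X$ for which, with probability at least $3/4$,*
$$\tau\ge\frac d{8\gamma}\log\frac1{24\sigma\sqrt n}.$$

**Proof:** (i) Put $\ell=\log\frac{nd}{\gamma\sigma\delta}$. Then $e^\ell\ge n/(\sigma\delta)$ and $e^\ell\ge2d/\gamma\ge1/\theta_q$. Let
$$\eta=e^{-c_2\ell},\qquad T_q=\lceil c_1\theta_q^{-1}\log(1/\eta)\rceil,$$
where $c_2\ge2$ is chosen below. Since $T_q\le2c_1\eta^{-2}$, we can fix an absolute constant $c_1$, independent of $c_2$, for which the bound of Lemma 5 with $T=T_q$ is at most $\eta$. Let $\mathcal E_q$ be the corresponding set.

*The stages.* We divide the layers into stages of deterministic length, starting with $q=d$. Stage $q$ begins with $\lambda_{q+1}<1/2$ and uses the parameters (6) with $T=T_q$. It first waits
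$$\lceil5(1+1/\gamma)\rceil+\lceil\log_2\log_2(2/\epsilon)\rceil\le cT_q$$
layers, where we used $1+1/\gamma\le1/\theta_q$. By Lemma 1, we then have $\lambda_{q+1}\le\epsilon/2$. We say that the stage fails if the current matrix lies in $\mathcal E_q$. Otherwise $\lambda_s<1/2$ after $T_q$ more layers, and we replace $q$ by $s-1$. The process ends at $q=1$, when $\lambda_2<1/2$.

The stages with $q\le d/\gamma$ contribute at most $\sum_{q=2}^d2d/(\gamma q)\le2(d/\gamma)\log d$ to $\sum1/\theta_q$. A stage with $q>d/\gamma$ has $\theta_q>1/2$ and multiplies $q$ by at most $1-1/(768\beta)$. There are at most $c\log^2(2+\gamma)$ such stages. The total number of layers is therefore
$$k^*\le c\,c_2\,\ell\Big(\frac d\gamma\log d+\log^2(2+\gamma)\Big)\le c\,c_2e^{3\ell}.\tag{10}$$

*The density.* We now show that the initial randomness suffices for all stages. This is the bounded distortion argument for expanding maps [Krzyżewski and Szlenk, 1969]. With respect to $\mu_d$, the density of $M_0$ is
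$$p_0(ZZ^\top)\propto\det(ZZ^\top)^{n/2}\int\exp\Big(-\frac{\|ZO-\bar X\|_F^2}{2\sigma^2}\Big)dO .$$
Here $Z$ is any square factor, and $O$ is uniform among $d\times n$ matrices with orthonormal rows.

Let $\mathcal G=\{M:\operatorname{tr}M\le4nd/\delta\}$. By Markov's inequality, $\Pr(M_0\notin\mathcal G)\le\delta/2$. Suppose that $M=ZZ^\top\in\mathcal G$ and $\operatorname{dist}(M,N)\le\eta$. Then $N=ZBZ^\top$ with $\|ZB^{1/2}-Z\|_F\le\eta\|Z\|_F$. Comparing the integrands gives
$$|\log p_0(M)-\log p_0(N)|\le\frac{\eta nd}2+\frac{10\eta nd}{\delta\sigma^2}\le11\eta e^{2\ell}.$$

The density of $M_k$ satisfies $p_k(F^kM)=p_0(M)/\prod_{j<k}J(F^jM)$. By Lemma 2, $F^{-1}$ does not increase distances. Hence, for $k\le k^*$, $M\in F^k(\mathcal G)$ and $\operatorname{dist}(M,N)\le\eta$, (4) gives
$$|\log p_k(M)-\log p_k(N)|\le\eta\,(11e^{2\ell}+28d^2k^*).$$
By (10), we can choose an absolute constant $c_2$ so that this is at most $1$ and also $ed\eta\le\delta/2$.

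All balls $\mathcal K(N)$ of radius $\eta$ have the same measure. Averaging $p_k(M)\le e\,p_k(N)$ over $N\in\mathcal K(M)$ and applying Fubini's theorem, we obtain
$$\Pr(M_0\in\mathcal G,\ M_k\in\mathcal E_q)\le e\int p_k(N)\frac{\mu_d(\mathcal E_q\cap\mathcal K(N))}{\mu_d(\mathcal K(N))}\,d\mu_d(N)\le e\eta .$$
There are fewer than $d$ stages. So no stage fails with probability at least $1-\delta$, and then $\tau\le k^*$.

(ii) Put $\xi=1-2\lambda_2/d\ge0$. By (2) and $\lambda_1\le d-\lambda_2$,
$$\lambda_2-\lambda_2'\le2\lambda_2\Big(1-\frac{g_2}{g_1}\Big)=2\gamma g_2\Big(1-\frac{\lambda_2}{\lambda_1}\Big)\le4\gamma\xi .$$
Thus $\xi'\le(1+8\gamma/d)\xi$.

Let row $i$ of $\bar X$ be $(\cos\frac{\pi i}d,\sin\frac{\pi i}d,0,\dots,0)$. Both nonzero singular values of $\bar X$ equal $\sqrt{d/2}$. With probability at least $3/4$ we have $\|G\|_F\le2\sqrt{nd}$, and then $\|V_0-\bar X\|_F\le4\sigma\sqrt{nd}$. This gives $\xi_0\le12\sigma\sqrt n$. Since $\xi_\tau>1/2$, the bound follows. $\square$

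For constant $\delta$, $\sigma\le1/(576n)$ and $1/n\le\gamma\le d/\log d$, the two bounds differ by a factor $O(\log d)$. Some perturbation is necessary in (i), since exactly orthogonal features never collapse. Its size enters only through a logarithm.

### 2.4 Analysis of Deep FLAMM

The moment penalty in (1) has degree four in $X$, while the other terms have degree two. Since the features shrink, this penalty fades, and it cannot prevent the collapse. Steps 1 and 2 below adapt the Łojasiewicz argument of Absil et al. [2005] and the saddle avoidance argument of Lee et al. [2019]. Kileel and Pereira [2019] combine the same two tools for a tensor power method.

**Theorem 2.** *Let $\gamma>0$ and $\gamma_2\ge0$. For Lebesgue almost every $X_0\in\mathbb R^{d\times n}$, the FLAMM iterates satisfy*
$$(1+\gamma/d)^kX_k\longrightarrow wu^\top,$$
*where $w\in\mathbb R^d$ has no zero entry, $\|u\|=1$ and $u^\top Eu\ne0$. Consequently,*
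$$\|\Delta M_k\|_F\sim\|w\|^2\,|u^\top Eu|\,(1+\gamma/d)^{-2k},\qquad\frac{\|\Delta M_k\|_F}{\operatorname{tr}M_k}\longrightarrow|u^\top Eu|>0 .$$

**Proof:** We may assume that $X_0$ has rank $d$, a property preserved by (1). With $\Gamma=VEV^\top$, the layer is
$$X'=XH,\qquad H=V^\top(C+\gamma I+\gamma_2\Gamma\Lambda\Gamma)^{-1}V,\qquad0\preceq H\preceq g(d)I .$$
Hence $\Lambda_k\preceq\rho^k\Lambda_0$, where $\rho=g(d)^2<1$.

Let $\Omega$ be the compact manifold of matrices with unit rows. The update of $(V,\Lambda)$ extends analytically to a neighborhood of $\Omega\times\{0\}$ in $\Omega\times\mathbb R^d$, and it maps $(V,0)$ to $(\Phi(V),0)$. Thus $V_{k+1}=\Phi(V_k)+O(\rho^k)$. In this proof, implied constants may depend on the data and the parameters.

*Step 1: $V_k$ converges to a fixed point of $\Phi$.* Let $\Psi(V)=\frac12\|V\|_F^2-\frac\gamma2\log\det(S+\gamma I)$. Its gradient is $Vg(S)$, and its second derivative in the direction $Z$ is
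$$\operatorname{tr}(Zg(S)Z^\top)+\frac\gamma2\big\|(S+\gamma I)^{-1/2}(V^\top Z+Z^\top V)(S+\gamma I)^{-1/2}\big\|_F^2 .\tag{11}$$
So $\Psi$ is convex. With $\alpha_i=\|g(S)v_i\|\in[(1+\gamma)^{-1},1]$, convexity gives
$$\Psi(\Phi(V))-\Psi(V)\ge\tfrac12\sum_i\alpha_i\|\Phi(V)_i-v_i\|^2 .$$
Also, the gradient of $\Psi$ along $\Omega$ has norm at most $\|\Phi(V)-V\|_F$.

Put $\mathcal L(V,t)=t^2-\Psi(V)$, $t_k=A\rho^{k/2}$ and $x_k=(V_k,t_k)$. For a large enough constant $A$,
$$\mathcal L(x_k)-\mathcal L(x_{k+1})\gtrsim\|\Phi(V_k)-V_k\|_F^2+t_k^2\gtrsim\|\operatorname{grad}\mathcal L(x_k)\|\,\|x_{k+1}-x_k\| .\tag{12}$$
Let $x_*$ be a limit point, and subtract a constant so that $\mathcal L(x_*)=0$. The Łojasiewicz inequality for analytic functions gives $\|\operatorname{grad}\mathcal L\|\gtrsim|\mathcal L|^{1-\vartheta}$ near $x_*$, for some $\vartheta\in(0,1)$. Whenever $x_k$ is near $x_*$, (12) therefore yields
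$$\|x_{k+1}-x_k\|\lesssim\mathcal L(x_k)^\vartheta-\mathcal L(x_{k+1})^\vartheta .$$
These bounds telescope, so the sequence eventually stays near $x_*$ and converges to it. By (12), the limit $V_*$ is fixed by $\Phi$.

*Step 2: limits of rank at least two are exceptional.* At a fixed point, every $v_i$ is an eigenvector of $S$. The derivative of $\Phi$ is self-adjoint for the quadratic form $\sum_i\alpha_i\|Z_i\|^2$, and its Rayleigh quotient is (11) divided by this form.

Suppose that the rank is at least two. Choose a row $v_i$ belonging to the smallest positive eigenvalue of $S$, and a unit eigenvector $v\perp v_i$ with positive eigenvalue. For $Z=e_iv^\top$, the first term of (11) is at least $\alpha_i$ and the second is positive. Hence the derivative of $\Phi$ has an eigenvalue greater than $1$. So does the derivative of the full update at $(V_*,0)$.

Split the tangent space into the invariant subspace $U_+$ of eigenvalues of modulus greater than $1$ and its invariant complement $U_-$. In suitable norms, the derivative stretches $U_+$ by at least $a_+$ and $U_-$ by at most $a_-$, where $1\le a_-<a_+$. Use the maximum of the two norms. On a small closed coordinate ball, the nonlinear remainder has Lipschitz constant less than $(a_+-a_-)/2$.

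Suppose that two orbits stay in this ball and initially differ by a nonzero vector of $U_+$. The $U_+$ component of their difference then remains dominant and grows geometrically, which is impossible. So the closed set of points whose orbits stay in the ball meets each translate of $U_+$ at most once. It is a null set.

*Step 3: limits of rank one.* The points $(\zeta u^\top,0)$, with $\zeta\in\{\pm1\}^d$ and $\|u\|=1$, form a manifold $\mathcal M$ of fixed points. By (11), the derivative of $\Phi$ there is $Z\mapsto\zeta\zeta^\top Z/d$, the projection onto the tangent space of $\mathcal M$. The eigenvalues of the full update transverse to $\mathcal M$ are therefore $0$ and $\rho$.

Choose local analytic coordinates $(y,z)$ with $\mathcal M=\{z=0\}$, and extend the update to a small complex neighborhood. In a suitable norm,
$$\|z'\|\le\tfrac{1+\rho}2\|z\|,\qquad\|y'-y\|\lesssim\|z\| .$$
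The iterates thus converge uniformly on a smaller neighborhood. Their limit is analytic in the starting point and equals $(y,0)$ when $z=0$. The function $u^\top Eu$ vanishes on no open subset of the sphere. Hence the nearby real points whose limit satisfies $u^\top Eu=0$ form a null set.

Moreover, $\|Hv_i\|=g(d)+O(\|z\|)$, and these errors are summable along the orbit. Hence $\rho^{-k}\Lambda_k$ tends to a positive diagonal matrix, which gives the stated limit of $X_k$.

*Step 4: return to the input.* The neighborhoods of Steps 2 and 3 cover the fixed points, and countably many of them suffice. An input violating the theorem has an iterate in one of the corresponding null sets. It remains to show that preimages of null sets under (1) are null. This map is rational, so it is enough that its Jacobian determinant is not identically zero.

For $\gamma_2=0$, $\dot X'=0$ implies $\dot M'=0$. Lemma 3 then gives $\dot M=0$, so $P^\top\dot X=0$ and $\dot X=0$. For $\gamma_2>0$, the derivative of (1) at $tX$ tends to the derivative of the SFL layer at $X$ as $t\to0$. It is therefore invertible for small $t$. $\square$

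Theorem 2 shows that the limiting decay rate of the domain distance does not depend on $\gamma_2$. It is exactly the rate at which the second moments shrink. At large depth, a falling distance therefore reflects a change of scale, while the one surviving feature still has different second moments on the two domains.

## 3 Conclusions

In this paper, the behavior of FLAMM and SFL at large depth was analyzed. Although every layer is invertible on full-rank data, both algorithms generically drive all features toward a single direction, and the normalized domain distance does not vanish. For SFL, and hence for mSDA without bias or nonlinearity, the worst-case smoothed collapse depth is $d/\gamma$ up to logarithmic factors. We have not closed the logarithmic gap in Theorem 1. For $\gamma_2>0$ we proved the collapse but no bound on its depth, since our expansion lemmas concern SFL only.
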